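\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Blocking Bandits via Weighted Idle Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a blocking bandit, each play of an arm is followed by a fixed period in which that arm cannot be used. The main result of Basu, Sen, Sanghavi and Shakkottai (2019) is a $(1-1/e)$ guarantee for greedy play, both when the mean rewards are known and when they are learned by UCB. We give short proofs for both cases. For known means, counting plays above each reward level replaces the optimization of a ratio over all instances. For unknown means, a one-paragraph lemma on the idle slots of an arbitrary schedule replaces both the coupling of two algorithms and the analysis of free exploration. The approximation ratio improves to $1-(1-1/K)^K$ for $K$ arms, and the $(1-1/e)$-regret turns out to be bounded uniformly in the horizon. This yields the original regret theorem, with two adjustments to its horizon-free term that we make explicit.
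\end{abstract}

\section{Introduction}

\emph{Blocking bandits}, introduced by Basu et al.~\cite{BSSS}, model repeated choices among actions that need rest between uses. Each of $K$ arms has a mean reward $\mu_i$ and a delay $D_i$, and two plays of arm $i$ must be at least $D_i$ slots apart. Optimal scheduling is computationally hard, so one turns to greedy rules. \emph{Oracle Greedy} takes the available arm of largest mean, and \emph{UCB Greedy} does the same with optimistic estimates in place of the means. The central guarantee of~\cite{BSSS} has two parts: Oracle Greedy is asymptotically $(1-1/e)$ optimal (Theorem~3.3 there), and UCB Greedy falls short of $(1-1/e)$ times the optimum by $\mathcal{O}(\log T)$ over $T$ slots (Theorem~4.1 there).

The difficulty in the second part is that one wrong play can change which arms are available at all later times. We avoid tracking these changes by proving an inequality that every schedule satisfies.

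\medskip\noindent
{\bf Illustrative Example:} Adapting an example from~\cite{BSSS}, take three arms with delays $4,4,2$. Give each idle slot a weight, with one factor $D_i/(D_i-1)$ for each arm blocked in it. In the schedule $1\,2\,3\,-$, the idle slot `$-$' has weight $\frac43\cdot\frac43\cdot 2=\frac{32}{9}$, a little less than the length $4$. We show that the total weight never exceeds the length. Hence a player who idles only when all three arms are blocked is idle at most $9/32$ of the time, \emph{in whatever order} the arms are chosen.

\subsection{Main Contributions}

1. {\bf Approximation Guarantee:} We prove that Oracle Greedy is $(1-(1-1/K)^K-KD_1/T)$ optimal (Theorem~\ref{thm:greedy}), which contains Theorem~3.3 of~\cite{BSSS}. The original proof counts collisions between periodic placements, compares the result with an auxiliary sequence, solves a linear program, and then bounds a linear-fractional program. Ours sums three elementary inequalities over the reward levels.

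\smallskip\noindent
2. {\bf Regret Upper Bound for UCB Greedy:} The new ingredient is the weight inequality above (Lemma~\ref{lem:weight}). It extends the approximation guarantee to every schedule, at a fixed price for each slot in which a better available arm is passed over. The textbook UCB count then bounds the regret (Theorem~\ref{thm:ucb}). Only one run of one algorithm is examined, and no lower bound on the number of samples of an arm is needed.

\smallskip\noindent
3. {\bf Relation to the Original Bound:} Corollary~\ref{cor:original} recovers Theorem~4.1 of~\cite{BSSS} with each $\log T$ term divided by a delay. The horizon-free part differs from the printed one in two ways. It has an additive $3K$, and the printed bound is false without some additive term. For $\epsilon>1/96$ it also keeps a factor $32$ that occurs in the original proof but not in the printed statement.

\smallskip\noindent
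4. {\bf Limits of the Guarantee:} Two examples, not used in the proofs, show that $1-1/e$ is the true worst-case ratio of Oracle Greedy (Proposition~\ref{prop:tight}), and that UCB Greedy can have linear regret against Oracle Greedy itself (Proposition~\ref{prop:linear}).

\subsection{Connections to Existing Analyses}

1. {\bf Blocking Bandits:} The model, both algorithms, the fractional benchmark and the product $\prod_i(1-1/D_i)$ in the bound for Oracle Greedy come from~\cite{BSSS}. That paper derives the product from the fixed priority order. We show that it does not depend on any order. The hardness result and the regret lower bound of~\cite{BSSS} are separate, and we do not revisit them.

\smallskip\noindent
2. {\bf Combinatorial Blocking Bandits:} Atsidakou et al.~\cite{APBCS} compare a UCB greedy rule directly with a static fractional solution, by repeating the offline analysis while recording the loss due to learning. We follow this plan. Their setting is much more general, but with an exact oracle their argument gives the ratio $1/2$. Lemma~\ref{lem:weight} is what allows the plan to reach $1-1/e$.

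\smallskip\noindent
3. {\bf Interleaved Scheduling:} Papadigenopoulos and Caramanis~\cite{PC} obtain $1-1/e$ from random offsets and the correlation gap; see also~\cite{PCS}. This concerns a different algorithm, which uses the delays to fix the eligible slots of each arm in advance, so it does not cover the greedy rules studied here. Our summation over reward levels is the standard argument for the correlation gap of a rank-one matroid (cf.~\cite{Yan}).

\smallskip\noindent
4. {\bf Sleeping Bandits:} Our count of the slots in which UCB prefers a worse arm is that of Auer et al.~\cite{ACF}, applied to pairs of arms as in Kleinberg et al.~\cite{KNS}. We include its proof.

\smallskip\noindent
5. {\bf Scheduling with Vacations:} Sgall et al.~\cite{SST} earlier studied the offline problem, including greedy approximations, for jobs on parallel machines. We have not compared Proposition~\ref{prop:tight} with their examples and claim no priority for it.

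\section{Problem Definition}

Arm $i\in[K]$ has an integer delay $D_i\ge1$ and yields i.i.d.\ rewards in $[0,1]$ with mean $\mu_i$. For the analysis we number the arms so that $\mu_1\ge\dots\ge\mu_K$. We record an idle slot by the symbol $K+1$, and set $\mu_{K+1}=0$ and $\Delta_{ij}=\mu_i-\mu_j$. Logarithms are natural.

\medskip\noindent
\textbf{Blocking:} Arm $i$ is \emph{blocked} in slot $t$ if it was played in one of the preceding $D_i-1$ slots, and \emph{available} otherwise. Let $A_t$ be the set of available arms, so $A_1=[K]$. A \emph{schedule} of length $T$ is a sequence $\mathbf I=(i_1,\dots,i_T)$ with $i_t\in A_t\cup\{K+1\}$ for every $t$.

\medskip\noindent
\textbf{Optimization:} The reward of a schedule is $r(\mathbf I)=\sum_t\mu_{i_t}$. The problem MAXREWARD asks for its maximum, $\OPT$, over schedules of length $T$.

\medskip\noindent
\textbf{$\alpha$-Regret:} A policy that produces the random schedule $\mathbf I$ has expected total reward $\E[r(\mathbf I)]$. Its $\alpha$-regret is $R^\alpha_T=\alpha\,\OPT-\E[r(\mathbf I)]$.

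\section{Scheduling with Known Rewards}

\subsection{$(1-1/e)$-Approximation of MAXREWARD}

Oracle Greedy plays $\min A_t$, and idles only if $A_t$ is empty. Write $\alpha_K=1-(1-1/K)^K$, which exceeds $1-1/e$.

\begin{theorem}\label{thm:greedy}
For every instance and every $T\ge1$, the reward of Oracle Greedy is at least
\[
\alpha_K(\OPT-K\mu_1)\ \ge\ \left(\alpha_K-\tfrac{KD_1}{T}\right)\OPT .
\]
\end{theorem}

\noindent\textbf{Quantities used in the Proofs.} With $s_0=0$, define for $k\in[K]$
\[
s_k=\min\Big\{1,\sum_{i\le k}\tfrac1{D_i}\Big\},\qquad p_k=s_k-s_{k-1}\in\big[0,\tfrac1{D_k}\big],\qquad \delta_k=\mu_k-\mu_{k+1}\ge0,
\]
and let $V=\sum_ip_i\mu_i\le1$. For a given schedule, let $U_k$ be the number of slots with $i_t>k$. Since $\mu_i=\sum_{k\ge i}\delta_k$, we have
\begin{equation}\label{eq:levels}
r(\mathbf I)=\sum_{k=1}^K\delta_k(T-U_k),\qquad V=\sum_{k=1}^K\delta_ks_k .
\end{equation}

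\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Any schedule plays arm $i$ at most $T/D_i+1$ times, so $T-U_k\le Ts_k+K$. By~\eqref{eq:levels},
\begin{equation}\label{eq:opt}
\OPT\le TV+K\mu_1 .
\end{equation}
Next, the AM--GM inequality (with $K-k$ extra factors equal to $1$) and the convexity of $s\mapsto(1-s/K)^K$ on $[0,1]$ give
\begin{equation}\label{eq:chord}
\prod_{i\le k}(1-p_i)\le(1-s_k/K)^K\le1-\alpha_Ks_k .
\end{equation}

Under Oracle Greedy, arm $k$ is played or blocked in each of the $U_{k-1}$ slots with $i_t\ge k$. It is played $U_{k-1}-U_k$ times, and each play accounts for at most $D_k$ slots. Thus $U_{k-1}\le D_k(U_{k-1}-U_k)$, which implies $U_k\le(1-p_k)U_{k-1}$. Starting from $U_0=T$ and using~\eqref{eq:chord}, we get $T-U_k\ge\alpha_KTs_k$. By~\eqref{eq:levels} and~\eqref{eq:opt}, the reward is at least $\alpha_KTV\ge\alpha_K(\OPT-K\mu_1)$. Finally, playing arm $1$ alone shows that $\OPT\ge\mu_1T/D_1$.
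\end{proof}

\subsection{Optimality Gap}

The examples in~\cite{BSSS} place the worst-case ratio of Oracle Greedy at $3/4$ or below. The following family, whose case $m=2$ is our illustrative example, brings this down to $1-1/e$.

\begin{proposition}\label{prop:tight}
For every integer $m\ge2$, there is an instance on which the reward of Oracle Greedy divided by $\OPT$ tends to $1-(1-1/m)^m$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Take $m$ consecutively numbered groups of arms, all with mean $1$. Group $g$ has $a_g=m^{m-g}(m-1)^{g-1}$ arms of delay $ma_g$. Rotating through group $g$ in the slots congruent to $g$ modulo $m$ gives $\OPT=T$.

Oracle Greedy begins by playing the arms in order. The $\ell$-th arm of group $g$ is played in slot $\ell+\sum_{h<g}a_h$. As $ma_g=m^m-\sum_{h<g}a_h$, it returns in slot $m^m+\ell$. So no arm returns during the first $m^m$ slots, and each is back in time for its turn in the next $m^m$. The schedule therefore has period $m^m$, with $\sum_ga_g=m^m-(m-1)^m$ plays per period.
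\end{proof}

\section{Greedy Scheduling with Unknown Rewards}

\subsection{UCB Greedy Algorithm}

The algorithm of~\cite{BSSS} spends its first $K$ slots playing each arm once. We allow any order here, since the learner does not know the ranking. In a slot $t>K$, let $n_i$ be the number of earlier plays of arm $i$, and $\hat\mu_i$ their average reward. The algorithm plays an arm in
\[
\arg\max_{i\in A_t}\ (\hat\mu_i+\rho_i),\qquad \rho_i=\sqrt{8\log t/n_i},
\]
and idles only if $A_t$ is empty.

\subsection{Analysis of UCB Greedy}

Pairs of arms with $\Delta_{ij}=0$ are omitted from all sums below.

\begin{theorem}\label{thm:ucb}
For every instance and every $T\ge1$, UCB Greedy satisfies
\[
R^{1-1/e}_T\ \le\ 3K+\sum_{i<j\le K}\frac{32p_i}{\Delta_{ij}}\,\log\min\Big\{T,\ \frac{96K^2}{\Delta_{ij}^2}\Big\}.
\]
\end{theorem}

The proof of Theorem~\ref{thm:greedy} used the greedy rule only to bound $U_k$. The next lemma replaces that step. Define the \emph{weight} of an idle slot $t$ as
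\[
w_t=\prod_{i\text{ blocked in slot }t}\frac{D_i}{D_i-1}.
\]
This is finite, because an arm of delay $1$ is never blocked.

\begin{lemma}\label{lem:weight}
The idle slots of any schedule of length $T$ have total weight at most $T$.
\end{lemma}

\begin{proof}
We use strong induction on $T$, the case $T=0$ being trivial. Deleting the first slot leaves a schedule of total weight at most $T-1$, so it suffices to show that restoring this slot adds at most $1$. If the slot is idle, it has weight $1$ and changes no other weight. If it holds an arm of delay $1$, nothing changes. If it holds an arm $i$ with $D_i\ge2$, its only effect is to multiply the weights in the next $D_i-1$ slots (or as many as exist) by $1+\frac1{D_i-1}$. Those slots form a prefix of the shortened schedule, and a prefix is itself a schedule with the same weights. By induction their total weight was at most $D_i-1$, so the increase is at most $1$.
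\end{proof}

For $i<j\le K+1$, let $N_{ij}$ be the number of slots with $i\in A_t$ and $i_t=j$.

\begin{lemma}\label{lem:any}
Every schedule satisfies $\displaystyle r(\mathbf I)\ge\alpha_KTV-\sum_{i<j\le K+1}p_i\Delta_{ij}N_{ij}$.
\end{lemma}

\begin{proof}
Fix $k\in[K]$ and replace every play of an arm $j>k$ by an idle slot. The new schedule has $U_k$ idle slots, and the availability of arms $1,\dots,k$ is unchanged. A blocked arm has $(1-p_i)\frac{D_i}{D_i-1}\ge1$, so each idle slot $t$ of the new schedule satisfies
\[
w_t\prod_{i\le k}(1-p_i)\ \ge\prod_{i\le k,\ i\in A_t}(1-p_i)\ \ge\ 1-\sum_{i\le k,\ i\in A_t}p_i .
\]
Sum over these slots. Lemma~\ref{lem:weight} and~\eqref{eq:chord} give
\[
T(1-\alpha_Ks_k)\ \ge\ U_k-\sum_{i\le k<j}p_iN_{ij},
\]
where $N_{ij}$ refers to the original schedule. Multiply by $\delta_k$ and sum over $k$. The claim follows from~\eqref{eq:levels} and $\sum_{k=i}^{j-1}\delta_k=\Delta_{ij}$.
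\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
\textbf{Counting Mistakes:} UCB Greedy has $N_{i,K+1}=0$. Fix $i<j\le K$ with $\Delta_{ij}>0$. If $j$ is played in a slot $t>K$ while $i$ is available, then $\hat\mu_i+\rho_i\le\hat\mu_j+\rho_j$. Hence at least one of the following holds:
\[
\hat\mu_i\le\mu_i-\rho_i,\qquad\hat\mu_j\ge\mu_j+\rho_j,\qquad\Delta_{ij}<2\rho_j .
\]
By Hoeffding's inequality~\cite{Hoe}, an average of $n$ i.i.d.\ variables in $[0,1]$ deviates from its mean by at least $\rho$ in a given direction with probability at most $e^{-2n\rho^2}$. After a union bound over the at most $t$ possible sample sizes, each of the first two events has probability at most $t^{-15}$. The third implies $1\le n_j\le32\log T/\Delta_{ij}^2$, and $n_j$ increases with each play of $j$. Adding the initial play of $j$ and using $\sum_{t\ge2}2t^{-15}<1$, we obtain
\[
\E[N_{ij}]\le2+32\log T/\Delta_{ij}^2 .
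\]
We substitute this into Lemma~\ref{lem:any}, and use~\eqref{eq:opt} and $\sum_{i<j\le K}p_i\Delta_{ij}\le KV\le K$. The result is
\begin{equation}\label{eq:log}
R^{1-1/e}_T\le3K+\sum_{i<j\le K}\frac{32p_i\log T}{\Delta_{ij}}-\Big(\alpha_K-1+\frac1e\Big)TV .
\end{equation}

\textbf{Truncating the Logarithm:} The inequality $1-u\le e^{-u-u^2/2}$ on $[0,1]$ gives $(1-\frac1K)^K\le e^{-1-1/(2K)}\le\frac1e(1-\frac1{3K})$. So the quantity subtracted in~\eqref{eq:log} is at least
\[
\frac{TV}{3eK}\ \ge\sum_{i<j\le K}\frac{Tp_i\Delta_{ij}}{3eK^2}\ =\sum_{i<j\le K}\frac{32p_i}{\Delta_{ij}}\cdot\frac{T}{eM_{ij}},\qquad\text{where }M_{ij}=\frac{96K^2}{\Delta_{ij}^2}.
\]
Since $\log u\le u/e$ for $u>0$, we have $\log T-T/(eM_{ij})\le\log\min\{T,M_{ij}\}$, and the theorem follows.
\end{proof}

To put this bound in the form used in~\cite{BSSS}, we choose one side of the minimum for each pair. Let $K_g$ be the largest index of an arm with positive mean that Oracle Greedy ever plays, and let $\gamma_{ij}=96/\Delta_{ij}^2+K$.

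\begin{corollary}\label{cor:original}
For every $L\in\{0,\dots,K\}$, UCB Greedy satisfies
\[
R^{1-1/e}_T\le3K+\sum_{i=1}^{K_g}\sum_{j=i+1}^{L}\frac{\Delta_{ij}}{D_i}\,\gamma_{ij}\log\gamma_{ij}+\sum_{i=1}^{K_g}\ \sum_{j=1+\max(i,L)}^{K}\frac{32\log T}{D_i\Delta_{ij}} .
\]
\end{corollary}

\begin{proof}
A nonzero term in Theorem~\ref{thm:ucb} has $\mu_i>0$ and $p_i>0$. Then $\sum_{l<i}1/D_l<1$, so arms $1,\dots,i-1$ cannot fill every slot, and Oracle Greedy plays $i$ in the first slot they leave. Thus $i\le K_g$. Now use $p_i\le1/D_i$. For $j>L$, bound the minimum by $T$. For $j\le L$, bound it by $M_{ij}\le\gamma_{ij}^3$ and note that $96/\Delta_{ij}\le\Delta_{ij}\gamma_{ij}$.
\end{proof}

\noindent\textbf{Comparison with the Original Statement.} Theorem~4.1 of~\cite{BSSS} has a parameter $\epsilon$, which we may take in $(0,1)$, since otherwise its first double sum is empty. It takes $L$ to be an index $K^*_\epsilon$ at which $\sum_i1/D_i$ crosses $1-\epsilon$. Its $\log T$ terms are ours without the divisor $D_i$. In place of $\gamma_{ij}$ it has $c_{ij}/\epsilon$, where
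\[
c_{ij}=D_j/\Delta_{ij}^2+K/\Delta_{j,j+1}^2\ \ge\ D_j/\Delta_{ij}^2+K .
\]
\begin{enumerate}
\item For $\epsilon\le1/96$ we have $\gamma_{ij}\le c_{ij}/\epsilon$. Both of our double sums are then at most the printed ones, term by term.

\item For larger $\epsilon$ we lose at most an absolute factor against the printed $c_{ij}/\epsilon$, as $\gamma_{ij}\le96c_{ij}$. The quantity that the original proof supplies is $32c_{ij}/\epsilon$ (see $\tau_{(ij,0)}$ in its Theorem~C.1), and we match this for every $\epsilon$. Indeed, that proof takes $K^*_\epsilon$ to be the largest $k$ with $\sum_{i\le k}1/D_i<1-\epsilon$. For $j\le K^*_\epsilon$ this gives $D_j>1/(1-\epsilon)\ge4\epsilon$, and hence $\gamma_{ij}\le32c_{ij}/\epsilon$.

\item In place of $3K$, the printed bound has constant multiples of $(\mu_i-\mu_K)/D_i^4$ and $K(\mu_i-\mu_{K^*_\epsilon})/D_i^3$, summed over $i\le K_g$. These do not suffice. Take $K=2$, $\mu=(1,\frac12)$, $D_2=1$ and $T=1$, and let the learner try arm $2$ first. The regret is $\frac12-\frac1e>0$, whereas every positive term of the printed bound tends to $0$ as $D_1\to\infty$.
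\end{enumerate}

\subsection{Regret against Oracle Greedy}

The original route to the regret theorem passes through the claim that UCB Greedy is within $\mathcal O(\log T)$ of Oracle Greedy itself~\cite[Theorem~C.1]{BSSS}. Our proof does not use this claim, which fails in general.

\begin{proposition}\label{prop:linear}
There is an instance with five arms and distinct deterministic rewards on which UCB Greedy earns $\Omega(T)$ less than Oracle Greedy, even if its initial plays follow the true ranking.
\end{proposition}

The instance is given in Appendix~\ref{app:linear}.

\section{Conclusion}

The $(1-1/e)$ guarantee for blocking bandits comes down to bounding the number of slots that the best $k$ arms leave unused. Weighting the idle slots gives such a bound for every schedule. Lemma~\ref{lem:any} is deterministic, so any other learning rule that idles only when forced inherits the guarantee once its counts $N_{ij}$ are controlled. A natural next question is whether a similar weight exists when several arms are played in each slot.

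\appendix

\section{Proof of Linear Regret against Oracle Greedy, Proposition~\ref{prop:linear}}\label{app:linear}

Take delays $(D_1,\dots,D_5)=(4,8,4,2,8)$ and any deterministic rewards $1\ge\mu_1>\dots>\mu_5>0$.

\medskip\noindent
\textbf{Oracle Greedy:} Arms $1$, $2$ and $3$ occupy the slots congruent to $1$ modulo $4$, $2$ modulo $8$, and $3$ modulo $4$, respectively. Arm $4$ fills the rest. The schedule repeats the block $1\,2\,3\,4\,1\,4\,3\,4$.

\medskip\noindent
\textbf{UCB Greedy:} Among arms with equal counts, the algorithm prefers the larger mean. Its first nine slots are therefore $1\,2\,3\,4\,5\,1\,3\,4\,-$. In slot $10$ the available arms are arm $2$, played once, and arms $1$ and $4$, played twice each. Arm $2$ is chosen, since $\sqrt{8\log10}\,(1-2^{-1/2})>1$.

From slot $10$ on, each block of eight slots is
\[
2\,1\,3\,4\,5\,1\,3\,4\qquad\text{or}\qquad2\,1\,3\,5\,4\,1\,3\,4 .
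\]
This follows by induction on the slot. Whenever the pattern calls for arm $1$ or $3$, every other available arm has the same count and a smaller mean. In the fourth and fifth positions only arms $4$ and $5$ can be available, and each is played once. In the eighth position only arm $4$ is available, and in the first position of the next block only arm $2$ is.

Compared with Oracle Greedy, each block replaces one play of arm $4$ by a play of arm $5$. The two rewards thus differ by $(\mu_4-\mu_5)T/8+\mathcal O(1)$. \qed

\end{document}
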